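# The Entropic Potentials of a Multiterminal Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gohari and Anantharam proved their generalized cut-set bound by checking that the mutual informations across the cuts of a network satisfy three axioms. We determine, up to terms sublinear in the block length, all potentials that satisfy these axioms and depend only on the joint entropies of the inputs and outputs. We deduce the best outer bound that such potentials give, to first order in the block length, for lossless computation of functions of correlated sources over a discrete memoryless network. The bound is a single-letter convex program. On $m$ nodes it improves the cut-set bound by a factor of at most $m-1$. On certain networks it improves the directed cut-set bound of Kamath and Kim, extended to function computation, by a factor linear in $m$.

## I. Introduction

In a multiterminal network, $m$ nodes observe correlated sources and use a common noisy channel, so that each node can compute a function of all the sources. The rates at which this is possible are unknown in general. Gohari and Anantharam [1] extended the cut-set bound to this problem by the potential function method. A potential assigns a size to every channel with a given input distribution. It must be subadditive when channels are used one after another, vanish when each node hears only its own input, and not grow under local processing. Every potential gives an outer bound, and [1] exhibits one potential, made of the mutual informations across the cuts. In this paper we ask which other potentials can be built from entropies, and what the best resulting bound is.

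Two families of expressions from the later literature turn out to be potentials. Kamath and Kim [2] replace a cut by a nested sequence of cuts, and mutual information by directed information. Their directed cut-set bound contains the generalized network sharing bound [3] and the bound of Shomorony and Avestimehr for deterministic networks [4]. Gohari and Kramer [5] extend the dependence balance argument of Hekstra and Willems [6] by measuring dependence with fractional partitions. These works prove particular inequalities. To our knowledge, the question of finding all of them has not been raised.

Call a potential *entropic* if it depends only on the joint entropies of the $m$ inputs and $m$ outputs. No linearity, convexity or continuity is assumed. We show that every entropic potential is asymptotically a supremum of linear ones, and that the linear ones form an explicit polyhedral cone. Those that vanish on shared randomness are exactly the nonnegative combinations of directed informations, which gives an axiomatic characterization of the bound of [2]. The rest of the cone yields a stronger bound. On a four-node network with three independent messages, it gives the true rate $2/3$ where the directed cut-set bound gives $1$. For function computation on $m=6d$ nodes, with $d\ge 2$, the ratio of the two bounds can be made arbitrarily close to $m/12$.

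The closest earlier classification is that of Alhejji and Smith [7], who found all linear entropic formulas that are monotone under local operations. For constant inputs, our conditions for local processing reduce to theirs, and we borrow their use of secret sharing to prove that such conditions are necessary. Their setting has no inputs and no sequential composition. Cross, Li and Smith [8] classify linear entropic formulas that are additive under parallel composition. Our passage from arbitrary to linear potentials is in the spirit of the duality for resource theories in [9]. It is proved by differentiating inside the entropy cone, using a theorem of Matúš [10].

Bounds with auxiliary random variables or auxiliary receivers, such as those of [5], [6], [11], lie outside the class studied here, and we do not claim to dominate them. The same holds for the linear programming bound for networks of noiseless links [12]. The classification does not depend on the communication task, but our single-letter bound is for lossless reconstruction only.

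Section II fixes the notation. Section III states the results, and Section IV proves them. Appendix A completes the proof of Theorem 1, and Appendix B contains the examples for Theorem 3.

## II. Definitions and Notation

| Symbol | Description |
|---|---|
| $N=\{1,\dots,m\}$ | The set of nodes, $m\ge2$ |
| $X_i,\ Y_i$ | Input and output at node $i$ |
| $W_i,\ M_i$ | Source and desired function at node $i$ |
| $h(X;Y),\ \Gamma$ | An entropy vector, and the set of all of them |
| $F,\ F^\infty$ | A potential and its regularization |
| $\lambda,\ \partial\lambda$ | A weighting of arcs and its outflow |
| $\rho,\ \rho_i$ | A cost function and its shares |
| $D_\pi$ | Directed information along a chain $\pi$ |

All random variables have finite alphabets. We write $X_A=(X_i:i\in A)$ and $X=X_N$. Juxtaposition is nodewise, so $XY$ is the tuple whose $i$th entry is $(X_i,Y_i)$. A tuple of constants is denoted by $0$.

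**Definition 1.** A network is a conditional distribution $q(y|x)$. Node $i$ observes i.i.d. copies of $W_i$ and wants the corresponding copies of $M_i=f_i(W)$. In a code with $k$ source symbols and $n$ channel uses, the input $X_i(t)$ at time $t$ is a function of $W_i^k,Y_i(1),\dots,Y_i(t-1)$. The estimate $\widehat M_i^k$ is a function of $W_i^k,Y_i(1),\dots,Y_i(n)$. A rate $\kappa\ge0$ is *admissible* if there are codes with $n\to\infty$ and $k/n\to\kappa$ whose expected fraction of wrong symbols tends to zero.

**Definition 2.** A *pair* $(X;Y)$ is a joint distribution of $X_1,\dots,X_m,Y_1,\dots,Y_m$. Its entropy vector $h(X;Y)\in\mathbb R^{4^m-1}$ lists the entropies $H(X_AY_B)$ for $(A,B)\ne(\emptyset,\emptyset)$. The set of all entropy vectors is $\Gamma$, and the interior of its closure is $\Gamma^\circ$.

**Definition 3.** A *potential* is a real function $F$ of pairs with the following properties.

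- **(P1)** If $X_i'$ is a function of $Y_i$ for every $i$, and $XY-X'-Y'$ is a Markov chain, then $F(X;YY')\le F(X;Y)+F(X';Y')$.
- **(P2)** $F(X;X)=0$.
- **(P3)** If $Z_i$ is a function of $Y_i$ for every $i$, then $F(X;Z)\le F(X;Y)$.

It is *strong* if the inequality in (P3) holds whenever $p(z|x,y)=\prod_ip(z_i|y_i)$. It is *entropic* if it is a function of $h(X;Y)$, and *linear* if that function is linear. For an entropic potential we put
$$F^\infty(X;Y)=\lim_{k\to\infty}\tfrac1kF(X^k;Y^k),$$
where $(X^k;Y^k)$ consists of $k$ independent copies. The limit exists by Lemma 1.

For every potential, $0=F(X;X)\le F(X;XY)\le F(X;X)+F(X;Y)$ and $F(X;Y)\le F(X;XY)$. Hence
$$F(X;Y)=F(X;XY)\ge0.\tag{1}$$

The potentials of [1] are sets $\phi(q,\Psi)\subseteq\mathbb R_+^c$, where $\Psi$ is a set of input distributions. Suppose that $\phi(q,\{p\})$ is nonempty, bounded and determined by the entropy vector. Then its support function in each direction is a strong entropic potential. Conversely, a strong potential $F$ gives the set $\bigcup_{p\in\Psi}[0,F]$. The argument for (1) shows that $\phi(q,\Psi)\supseteq\phi(q,\{p\})$ for $p\in\Psi$, and the bound of [1] involves only the convex hull of $\phi(q,\Psi)$. Up to closure, therefore, real-valued potentials lose nothing. We also allow potentials that are not strong, because deterministic decoders need only (P3).

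**Definition 4.** An *arc* is a pair of sets $(A,B)$ with $B\subsetneq A\subseteq N$. An *up-set* is a possibly empty family of subsets of $N$ that is closed under taking supersets. An example is $\mathcal S_i=\{A:i\in A\}$. For real weights $\lambda_{A,B}$ on the arcs and an up-set $\mathcal U$, let
$$\partial\lambda(\mathcal U)=\sum_{A\in\mathcal U,\ B\notin\mathcal U}\lambda_{A,B},\qquad F_\lambda(X;Y)=\sum_{(A,B)}\lambda_{A,B}\,H(Y_A|X_AY_B).$$

**Definition 5.** A set function $\rho$ is a *signed cost function* if $\rho(A)=\sum_{i\in A}\rho_i(A)$ for real *shares* satisfying $\rho_i(A)\le\rho_i(B)$ whenever $i\in B\subseteq A$. It is a *cost function* if the shares can also be chosen nonnegative. In game theory such shares are called population monotonic or cross-monotonic [13].

**Definition 6.** For a *chain* $\pi:N=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_r=\emptyset$, the *directed information* is
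$$D_\pi(X;Y)=\sum_{l=1}^rI(X_{A_{l-1}};Y_{A_l}|X_{A_l})=\sum_{l=1}^rH(Y_{A_{l-1}}|X_{A_{l-1}}Y_{A_l})-H(Y|X).\tag{2}$$
For $r=2$ this is the mutual information across a cut.

## III. Statement of the Results

**Theorem 1.** *The linear potentials are exactly the functions $F_\lambda$ for which*

- **(a)** *$\lambda_{A,B}\ge0$ for every arc other than $(N,\emptyset)$;*
- **(b)** *$\partial\lambda(\mathcal U)\le\partial\lambda(\mathcal S_i)$ for every $i$ and every up-set $\mathcal U\subseteq\mathcal S_i$.*

*Such a potential is strong if and only if*

- **(c)** *$\partial\lambda(\mathcal S_i)=0$ for every $i$.*

*For every entropic potential $F$, the regularization $F^\infty$ is the pointwise supremum of a family of linear potentials. These can be taken to be strong if $F$ is strong.*

**Discussion 1.** Here are three families of strong potentials. Each has $\lambda_{N,\emptyset}=-1$. Given (a), conditions (b) and (c) then say that the other arcs leave each up-set $\mathcal U\subseteq\mathcal S_i$ with total weight at most $1$, with equality for $\mathcal S_i$.

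*Chains.* A path from $N$ to $\emptyset$ leaves each nonempty $\mathcal U\subseteq\mathcal S_i$ exactly once. This gives the directed informations $D_\pi$ of [2].

*Fractional partitions.* Weights $\beta_A\ge0$ on the nonempty proper subsets, with $\sum_{A\ni i}\beta_A=1$ for all $i$, give $\sum_A\beta_AH(Y_A|X_A)-H(Y|X)$. This is the increase in dependence studied in [5], without an auxiliary receiver.

*Trees.* Take a rooted tree on $N$, and let $T_j$ consist of $j$ and its descendants. Consider
$$\sum_{j\in N}H(Y_j|X_{T_j}Y_{T_j\setminus\{j\}})-H(Y|X).\tag{3}$$
The arcs $(T_j,T_j\setminus\{j\})$ with $i\in T_j$ are nested one below another, so at most one of them leaves $\mathcal U$. The arc with $j=i$ leaves $\mathcal S_i$. Thus (3) is a strong potential.

Condition (a) says that a set of nodes $A$ may be conditioned on its own inputs and on part of its own outputs. The proof shows that (P1) permits nothing else. It also shows that every linear potential can be verified with Shannon inequalities alone.

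**Corollary 1.** *Let the common bit be the pair in which $X$ is constant and all the $Y_i$ equal one uniform bit. A linear potential vanishes on the common bit if and only if it is a nonnegative combination of the $D_\pi$. If an entropic potential $F$ vanishes on the common bit, then $F^\infty$ is a supremum of such combinations.*

**Theorem 2.** *Fix a network, a source and the functions $M_i$. For $\kappa\ge0$ and an input distribution $p(x)$, with $(X,Y)\sim p(x)q(y|x)$, the following are equivalent.*

1. *There is a cost function $\rho$ with $\rho(N)=H(Y|X)$ such that, for every arc $(A,B)$,*
$$\kappa\,H(M_A|W_AM_B)+\rho(A)-\rho(B)\le H(Y_A|X_AY_B).\tag{4}$$
2. *$\kappa F(W;M)\le F(X;Y)$ for every linear potential $F$.*
3. *$\kappa F^\infty(W;M)\le F(X;Y)$ for every entropic potential $F$.*

*If $\kappa$ is admissible, these conditions hold for some $p(x)$. The equivalence remains true if $\rho$ is allowed to be signed and the potentials are required to be strong.*

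**Discussion 2.** One may think of $\rho(A)$ as $\frac1nH(Y_A^n|W_A^kM_A^k)$, the surplus that the nodes in $A$ receive beyond what they have and want. Its shares come from the chain rule, and they decrease as $A$ grows because conditioning reduces entropy. The directed cut-set bound is what remains of (4) when $\rho$ is an arbitrary set function with the same values at $\emptyset$ and $N$.

Condition 3 expresses the optimality of the bound. Suppose that (4) is feasible, and take $k=\lfloor\kappa n\rfloor$ and perfect reconstruction. Then the inclusion in [1, Lemma 1] holds up to $o(n)$ in every direction, for every entropic $\phi$ as in Section II.

**Remark 1.** The right side of (4) is concave in $p(x)$, and $H(Y|X)$ is linear in $p(x)$. Maximizing $\kappa$ is therefore a convex program in $p(x)$ and the $m2^{m-1}$ shares.

Let $\kappa^*$ be the supremum of the admissible rates. For a class of linear potentials, consider the supremum of those $\kappa$ for which some $p(x)$ satisfies $\kappa F(W;M)\le F(X;Y)$ for all $F$ in the class. Denote it by

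- $\kappa_{\rm ent}$ for all linear potentials;
- $\kappa_{\rm str}$ for the strong ones;
- $\kappa_{\rm dir}$ for the directed informations;
- $\kappa_{\rm cut}$ for the cuts.

Thus $\kappa_{\rm cut}$ is the bound of [1] at zero Hamming distortion with unrestricted inputs. For independent messages, $\kappa_{\rm dir}$ is the bound of [2].

**Theorem 3.** *For every problem on $m$ nodes,*
$$\kappa^*\le\kappa_{\rm ent}\le\kappa_{\rm str}\le\kappa_{\rm dir}\le\kappa_{\rm cut}\le(m-1)\,\kappa_{\rm ent},\tag{5}$$
*and the factor $m-1$ cannot be reduced. Moreover:*

1. *If $m\le3$, then $\kappa_{\rm ent}=\kappa_{\rm dir}$.*
2. *There is a four-node problem with three independent unicast messages for which $\kappa^*=\kappa_{\rm str}=2/3$ and $\kappa_{\rm dir}=1$.*
3. *For every integer $d\ge2$ and every $\eta>0$, there is a function computation problem on $m=6d$ nodes for which $12/m\le\kappa^*\le\kappa_{\rm str}\le12/m+\eta$ and $\kappa_{\rm dir}=1$.*

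**Remark 2.** Both examples use only strong potentials, so they stay within the original axioms of [1]. In the four-node example the value $1$ is attained by independent inputs, for which dependence balance constraints hold automatically.

### A. The Main Lemma

We use two known facts. The closure of $\Gamma$ is a convex cone [14, Theorem 1], and the relative interior of this cone is contained in $\Gamma$ [10, Theorem 1]. The cone has full dimension, since the vectors obtained by giving one common bit to a nonempty subset of the variables form a basis. Hence $\Gamma^\circ$ is a nonempty open convex cone with $\Gamma^\circ\subseteq\Gamma$ and $\Gamma^\circ+\Gamma\subseteq\Gamma^\circ$.

**Lemma 1.** *Let $F$ be an entropic potential, regarded as a function on $\Gamma$. Then $G=F^\infty$ exists, satisfies $0\le G\le F$, and is convex on $\Gamma^\circ$. Its gradient at any point of $\Gamma^\circ$ where it is differentiable is a linear potential, which is strong if $F$ is strong. On all of $\Gamma$, $G$ is the supremum of these gradients.*

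The second lemma connects condition (b) with cost functions.

**Lemma 2.** *For any tuples $Y$ and $V$, the map $A\mapsto H(Y_A|V_A)$ is a cost function. The cost functions and the signed cost functions form finitely generated cones. The inequality*
$$\sum_{(A,B)}\lambda_{A,B}\big(\rho(A)-\rho(B)\big)\ge0\tag{6}$$
*holds for all cost functions if and only if (b) holds. It holds for all signed cost functions if and only if (b) and (c) hold.*

## IV. Proofs

**Proof of Lemma 1.** Call $(g_1,g_2,g_3)$ a *triple* if
$$g_1=h(X;Y),\qquad g_2=h(X';Y'),\qquad g_3=h(X;Z),$$
where $X,Y,X',Y'$ are as in (P1) and each $Z_i$ is a function of $Y_iY_i'$. For a function on $\Gamma$ that vanishes at $0$, properties (P1) and (P3) together say that $F(g_3)\le F(g_1)+F(g_2)$ for all triples. A sum of triples is a triple, as one sees by placing independent systems side by side.

For $v=h(X;Y)$, put $\iota v=h(X;X)$ and $\omega v=h(0;X)$. Both maps are linear in $v$, and (P2) says that $F(\iota v)=0$. The following are triples:
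$$(v,0,v),\qquad(v,0,0),\qquad(\iota v,v,v),\qquad(\omega v,v,0).$$
For $v,w,w'\in\Gamma$ and any triple $(g_1,g_2,g_3)$, we obtain
$$F(v+\iota w)\le F(v),\tag{7}$$
$$F(v+w)\le F(v)+F(w),\tag{8}$$
$$F(v)\le F(\omega(w+w'))+F(v+w),\tag{9}$$
$$F(2v+g_3)\le F(v+g_1)+F(v+g_2).\tag{10}$$
Indeed, (7) comes from the triple $(\iota v,v,v)+(\iota w,0,\iota w)$ and (P2). The other three inequalities come, in order, from the triples
$$(v,0,v)+(\iota w,w,w),$$
$$(\iota v,v,v)+(\omega w,w,0)+(\omega w',0,0),$$
$$(v,0,v)+(\iota v,v,v)+(g_1,g_2,g_3),$$
after (7) is used to remove the term with $\iota$.

By (8), (1) and Fekete's lemma, $G(v)=\lim_kF(kv)/k$ exists and lies in $[0,F(v)]$. Also $G(kv)=kG(v)$ for positive integers $k$. Integer multiples of triples are triples, so $G$ is itself an entropic potential and satisfies (7)–(10).

By (8) and homogeneity, $G$ is midpoint convex on $\Gamma^\circ$. If $v$ is close to $v_0\in\Gamma^\circ$, then (9) with $w=2v_0-v$ and $w'=v$ gives
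$$G(v)\le G(\omega(2v_0))+G(2v_0).$$
A midpoint convex function on an open convex set that is locally bounded above is convex [15]. So $G$ is convex on $\Gamma^\circ$, and hence differentiable on a dense subset [16, Theorem 25.5].

Let $L$ be the gradient at such a point $v$. For every $g\in\Gamma$,
$$L(g)=\lim_{k\to\infty}k\big[G(v+g/k)-G(v)\big]=\lim_{k\to\infty}\big[G(kv+g)-G(kv)\big].\tag{11}$$
It follows that $L(v)=G(v)$ and, by (8), that $L\le G$ on $\Gamma$. Now apply (10) with $kv$ in place of $v$, subtract $G(2kv)=2G(kv)$, and let $k\to\infty$. This gives
$$L(g_3)\le L(g_1)+L(g_2)$$
for every triple. The triple $(\iota w,\iota w,\iota w)$ shows that $L(\iota w)\ge0$, while $L(\iota w)\le G(\iota w)=0$. Thus $L$ is a linear potential.

If $F$ is strong and $Z$ is obtained from $Y$ by noisy local maps, then $G(kv+h(X;Z))\le G(kv+h(X;Y))$ for all $k$. By (11), $L$ is then strong.

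Finally, fix $g\in\Gamma$, $e\in\Gamma^\circ$ and a positive integer $k$. The set of $w$ with $w\in\Gamma^\circ$ and $e-w\in\Gamma^\circ$ is open and nonempty. Choose such a $w$ for which $G$ has a gradient $L$ at $kg+w$. By (1), $L(w)\le L(e)\le G(e)$. Inequality (9), with $w'=e-w$, gives
$$kG(g)\le G(\omega e)+G(kg+w)=G(\omega e)+L(kg+w)\le G(\omega e)+G(e)+kL(g).$$
Divide by $k$ and let $k\to\infty$. It follows that $G(g)$ is the supremum of $L(g)$ over all the gradients. ∎

**Proof of Lemma 2.** For the first assertion, take the shares
$$\rho_i(A)=H(Y_i|Y_{\{j\in A:\,j<i\}}V_A).\tag{12}$$
A nonnegative nonincreasing function on $\mathcal S_i$ is a nonnegative combination of the indicators of its superlevel sets. These sets have the form $\mathcal S_i\setminus\mathcal U$, with $\mathcal U\subseteq\mathcal S_i$ an up-set. The cost functions are therefore generated by the functions $\mathbf 1_{\mathcal S_i}-\mathbf 1_{\mathcal U}$. For the signed ones, add the generators $-\mathbf 1_{\mathcal S_i}$. The left side of (6) equals $\partial\lambda(\mathcal U)$ when $\rho=\mathbf 1_{\mathcal U}$, and the remaining assertions follow. ∎

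**Proof of Theorem 1.** The last two sentences of the theorem follow from Lemma 1. Appendix A shows that the conditions on $\lambda$ are sufficient. Here we show that they are necessary.

Let $F$ be a linear potential. By (1) and (P2), $F(X;Y)=F(X;XY)-F(X;X)$. The right side is a linear combination of terms $H(Y_B|X_{A\cup B})$. Hence
$$F(X;Y)=\sum_{\emptyset\ne B\subseteq A}\alpha_{A,B}H(Y_B|X_A).$$
Since $H(Y_A|X_AY_B)=H(Y_A|X_A)-H(Y_B|X_A)$, we have $F=F_\lambda$, where $\lambda$ is determined by
$$\lambda_{A,B}=-\alpha_{A,B}\quad(\emptyset\ne B\subsetneq A),\qquad\lambda_{A,\emptyset}=\sum_{\emptyset\ne B\subseteq A}\alpha_{A,B}.$$
In these terms, (P1) reads
$$\sum_{\emptyset\ne B\subseteq A}\alpha_{A,B}\big[I(Y'_B;X_AY_B)-I(Y'_B;X'_A)\big]\ge0.\tag{13}$$

We test this inequality on secret sharing schemes [17]. Let $K$ be a uniform bit. Take any family of nonempty sets of participants that is closed under supersets, and call its members qualified. Split $K$ into uniformly random summands modulo 2 among the members of each qualified set, independently for different sets. A qualified set then determines $K$, and the holdings of any other set are independent of $K$.

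We use several sharings of the same $K$, conditionally independent given $K$. A collection of holdings that is unqualified in every sharing is independent of $K$. Two collections drawn from different sharings have mutual information $1$ if both determine $K$, and $0$ otherwise.

*Arcs $(A_0,B_0)$ with $B_0\ne\emptyset$.* Choose three sharings as follows.

- $X'_A$ is qualified if and only if $A\supseteq A_0$.
- $Y'_B$ is qualified if and only if $B\supseteq B_0$.
- $(X,T)$ is a sharing among $2m$ participants, in which $X_AT_B$ is qualified if and only if $A\supseteq A_0$, $B\supseteq B_0$ and $(A,B)\ne(A_0,B_0)$.

Put $Y=TX'$. Since $X'$ determines $K$, the hypotheses of (P1) hold. For $B\subseteq A$, if $X'_B$ is qualified then so is $X_AT_B$, because $B\supseteq A_0\supsetneq B_0$. So $X_AY_B$ determines $K$ exactly when $X_AT_B$ does. The bracket in (13) is therefore $-1$ at $(A_0,B_0)$ and $0$ elsewhere. This gives $\lambda_{A_0,B_0}\ge0$.

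*Arcs $(A_0,\emptyset)$ with $A_0\ne N$.* Let $X_A$ be qualified when $A\supseteq A_0$, and let $X'_A$ be qualified when $A\supsetneq A_0$. Put $Y=X'$ and $Y'_i=K$ for all $i$. Again $X'$ determines $K$. The bracket is $1$ if $A=A_0$ and $0$ otherwise, so $\lambda_{A_0,\emptyset}\ge0$. This proves (a).

For (b), let $Z$ be a sharing whose qualified sets are the members of $\mathcal U\subseteq\mathcal S_i$. Put $Y_i=(Z_i,K)$ and $Y_j=Z_j$ for $j\ne i$. Then
$$H(Y_A)-H(Z_A)=\mathbf 1_{\mathcal S_i}(A)-\mathbf 1_{\mathcal U}(A).$$
By (P3),
$$0\le F(0;Y)-F(0;Z)=\partial\lambda(\mathcal S_i)-\partial\lambda(\mathcal U).$$
When $\mathcal U$ is empty, $Y$ can also be obtained from $Z$ by noisy local maps. A strong potential therefore has equality in this case, which is (c). ∎

**Proof of Corollary 1.** Each $D_\pi$ vanishes when $X$ is constant. Conversely, suppose that the linear potential $F_\lambda$ vanishes on the common bit. Given any $Y$, let every $\widetilde Y_i$ be the whole tuple $Y$. Then $h(0;\widetilde Y)$ is a multiple of the entropy vector of the common bit. By (1) and (P3), $0\le F_\lambda(0;Y)\le F_\lambda(0;\widetilde Y)=0$. Thus
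$$\sum_{A\ne\emptyset}\Big(\sum_B\lambda_{A,B}-\sum_C\lambda_{C,A}\Big)H(Y_A)=0$$
for all $Y$, and every coefficient must vanish.

The weights on the arcs other than $(N,\emptyset)$ therefore form a nonnegative flow from $N$ to $\emptyset$, of value $-\lambda_{N,\emptyset}$. Decompose this flow into paths. By (2), $F_\lambda$ is a nonnegative combination of the $D_\pi$.

The last assertion follows because the gradients in Lemma 1 satisfy $0\le L\le F$ on $\Gamma$. ∎

**Proof of Theorem 2.** Conditions 2 and 3 are equivalent by Lemma 1. For the equivalence of 1 and 2, put
$$g_{A,B}=H(Y_A|X_AY_B)-\kappa H(M_A|W_AM_B).\tag{14}$$
Since $M$ is a function of $W$, we have $g_{N,\emptyset}=H(Y|X)$. Condition 1 says that $g$ lies in the cone of vectors
$$\big(\rho(A)-\rho(B)+\sigma_{A,B}\big)_{(A,B)},$$
where $\rho$ is a cost function, $\sigma\ge0$ and $\sigma_{N,\emptyset}=0$. By Lemma 2, this cone is finitely generated, and its dual consists of the weightings satisfying (a) and (b). By Farkas' lemma, condition 1 holds if and only if $\lambda\cdot g\ge0$ for all these weightings. By Theorem 1, this is condition 2. The signed case is identical, with (c) added.

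Now let $\kappa$ be admissible, and let $F$ be a linear potential. As in [1, Lemma 1], apply (P3), then (P1) at each time step, and finally (P2). For any code this gives
$$F(W^k;\widehat M^k)\le\sum_{t=1}^nF(X(t);Y(t)).$$
By (a), $F$ is concave in the input distribution, because the only term that can have a negative weight is the linear term $H(Y|X)$. The right side is thus at most $n$ times the value of $F$ at the time-averaged input distribution.

By Fano's inequality, $H(M_i^k|\widehat M_i^k)$ and $H(\widehat M_i^k|M_i^k)$ are $o(n)$. So the left side is $kF(W;M)+o(n)$. Divide by $n$ and pass to a subsequence along which the averaged input distributions converge. The limit does not depend on $F$, and it satisfies condition 2. ∎

**Proof of Theorem 3.** The first inequality in (5) follows from Theorem 2. The next three hold because the classes of potentials are nested.

For the last inequality, put $J(A)=I(X_{N\setminus A};Y_A|X_A)$, and suppose that $\kappa H(M_A|W_A)\le J(A)$ for all $A$. Let $\psi_l=1-l/(m-1)$ for $0\le l<m$, and let $\psi_m=0$. Define
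$$\rho(A)=\psi_{|A|}H(Y_A|X_A)+(1-\psi_{|A|})H(Y_A|X)=H(Y_A|X)+\psi_{|A|}J(A).$$
Expand both entropies as in (12), and mix the two systems of shares with the same weights. Both systems are nonincreasing in $A$, the first dominates the second, and the weight of the first is nonincreasing. So $\rho$ is a cost function, and $\rho(N)=H(Y|X)$.

For an arc $(A,B)$, either $\psi_{|A|}+\frac1{m-1}\le\psi_{|B|}$, or $A=N$ and $J(A)=0$. In both cases,
$$\begin{aligned}
\frac{\kappa}{m-1}H(M_A|W_AM_B)+\rho(A)-\rho(B)
&\le H(Y_A|X)+\psi_{|B|}J(A)-\rho(B)\\
&=\psi_{|B|}\big[H(Y_A|X_A)-H(Y_B|X_B)\big]+(1-\psi_{|B|})H(Y_A|XY_B)\\
&\le H(Y_A|X_AY_B).
\end{aligned}$$
Hence $\kappa/(m-1)\le\kappa_{\rm ent}$.

For part 1, suppose that $\kappa D_\pi(W;M)\le D_\pi(X;Y)$ for every chain, and regard (14) as arc lengths. By (2), the distance from $N$ to $\emptyset$ is $H(Y|X)$. Put
$$\rho(A)=H(Y|X)-\operatorname{dist}(N,A).$$
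Then $\rho(\emptyset)=0$, $\rho(N)=H(Y|X)$, and (4) holds. The direct arc from $N$ to $A$ has length $H(Y|X)-H(Y_A|X)$. Therefore $\rho(A)\ge H(Y_A|X)$, with equality if $|A|\ge m-1$. For $m\le3$, $\rho$ is thus obtained from the cost function $H(Y_A|X)$ by raising its values on singletons. It is again a cost function, so $\kappa\le\kappa_{\rm ent}$.

The remaining assertions are proved in Appendix B. ∎

## Appendix A. Completing the Proof of Theorem 1

Let $\lambda$ satisfy (a) and (b).

### A. Checking the first property

Under the hypotheses of (P1), $X'_A$ is a function of $Y_A$. For every arc,
$$\begin{aligned}
H(Y_AY'_A|X_AY_BY'_B)&\le H(Y_A|X_AY_B)+H(Y'_A|X_AY_AY'_B)\\
&\le H(Y_A|X_AY_B)+H(Y'_A|X'_AY'_B).
\end{aligned}$$
For the arc $(N,\emptyset)$ both steps are equalities, the second by the Markov chain. Multiply by $\lambda_{A,B}$ and sum, using (a). ∎

### B. Checking the second property

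If $Y=X$, every term of $F_\lambda$ is zero. ∎

### C. Checking the third property

Let each $Z_i$ be a function of $Y_i$. By Lemma 2, $\rho(A)=H(Y_A|X_AZ_A)$ is a cost function. For every arc,
$$H(Y_A|X_AY_B)-H(Z_A|X_AZ_B)=H(Y_A|X_AZ_A)-H(Y_B|X_AZ_B)\ge\rho(A)-\rho(B),$$
with equality if $B=\emptyset$. By (a) and (6), $F_\lambda(X;Y)\ge F_\lambda(X;Z)$.

Noisy local maps can be written as functions of $Y_iQ_i$, where the $Q_i$ are independent of each other and of $(X,Y)$. We have
$$F_\lambda(X;YQ)=F_\lambda(X;Y)+\sum_i\partial\lambda(\mathcal S_i)H(Q_i).$$
Under (c) the sum vanishes, so $F_\lambda$ is strong. ∎

## Appendix B. Completing the Proof of Theorem 3

Fix a chain $\pi$, and let $A(u)$ be its smallest member containing the node $u$. If $Y$ is a function of $X$ and only node $u$ has a nonconstant output, then (2) gives
$$D_\pi(X;Y)=H(Y_u|X_{A(u)}).\tag{15}$$
Also, $D_\pi$ is additive over independent components.

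Call $u\to u'$ *forward* if $u\notin A(u')$, or equivalently if $A(u')\subsetneq A(u)$. For one-bit links with independent uniform inputs, $D_\pi(X;Y)$ counts the forward links. For independent one-bit messages, $D_\pi(W;M)$ counts the forward messages. If $u\to u'$ is forward, then every directed path from $u$ to $u'$ contains a forward link.

### A. The factor $m-1$

We use a directed cycle, a standard example (see [18]). Take one-bit links $i+1\to i$ for $i<m$, and a one-bit link $1\to m$. Take independent one-bit messages $i\to i+1$ for $i<m$.

A nonempty proper set of nodes is entered by one link for each of its maximal cyclic intervals, and by at most as many messages. Hence $\kappa_{\rm cut}\ge1$. The chain $A_l=\{l+1,\dots,m\}$ has $m-1$ forward messages. Its only forward link is $1\to m$, so $D_\pi(X;Y)\le1$ for every input distribution. Hence $\kappa_{\rm ent}\le1/(m-1)$. ∎

### B. Four nodes

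Take the one-bit links
$$4\to1,\qquad4\to2,\qquad1\to3,\qquad2\to3,\qquad3\to4,$$
and independent one-bit messages $1\to2$, $2\to1$ and $4\to3$.

For any chain, at most one of the first two messages is forward. If the third is forward, the paths $4\to1\to3$ and $4\to2\to3$ supply two forward links. Otherwise at most one message is forward, and any path from its sender to its receiver supplies a forward link. So $\kappa_{\rm dir}\ge1$. The cut into node 1 gives equality.

Now use (3) for the tree with root 4, whose only child is 3, whose children are 1 and 2. Since the network is deterministic, every input distribution satisfies
$$F(X;Y)=H(Y_1|X_1)+H(Y_2|X_2)+H(Y_3|X_1X_2X_3Y_1Y_2)\le1+1+0.$$
On the other hand, $F(W;M)=3$. Hence $\kappa_{\rm str}\le2/3$.

To achieve this rate, send two bits of each message per three channel uses, with pipelining. Nodes 1 and 2 send their messages to node 3. Node 3 sends their sum modulo 2 to node 4, which sends it on to nodes 1 and 2. One bit remains free on each of the paths $4\to1\to3$ and $4\to2\to3$, and these carry the third message. ∎

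### C. A linear gap

Let $\mathbb F$ be a finite field with more than $2d$ elements. Measure entropy to base $|\mathbb F|$, and put $\epsilon=\log_{|\mathbb F|}2$. The $6d$ nodes are:

- the *holders* $a_1,\dots,a_d,b_1,\dots,b_d$;
- the *relays* $r_1,\dots,r_d,s_1,\dots,s_d$;
- the *receivers* $c_1,\dots,c_{2d-1}$;
- a *supervisor* $z$.

*The source.* For $1\le t\le2d-1$, choose independently a uniform polynomial over $\mathbb F$ of degree less than $t$. Let $K_t$ be its constant term. Each holder has its own nonzero point of $\mathbb F$ and observes the values of all the polynomials there. As in Shamir's scheme [19], $K_t$ is a linear combination of any $t$ of the values of the $t$th polynomial, and is independent of any fewer. The supervisor observes everything that the holders observe. Receiver $c_t$ wants $K_t$. There are no other sources or demands.

*The network.* Links $a_i\to r_i$ and $b_j\to s_j$ each carry one symbol of $\mathbb F$. For $1\le i,j\le d$, put
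$$P_{ij}=\{a_1,\dots,a_{i-1},b_1,\dots,b_{j-1}\}.$$
A *$t$-coalition* is either a set of $t$ holders, or a set $P_{ij}\cup\{r_i,s_j\}$ with $i+j-1=t$. Each node inputs one symbol for each coalition to which it belongs, and the symbols of each coalition are added. If the sums of all the $t$-coalitions agree, then $c_t$ receives their common value. Otherwise it receives $0$.

The supervisor inputs a proposed copy of all the other inputs. If this copy is wrong, all outputs are replaced by $0$. The holders and the supervisor have no outputs.

*Achievability.* We handle two source symbols per $d$ channel uses. For the first symbol, $a_i$ sends to $r_i$ its values of the polynomials numbered $i,\dots,i+d-1$. For the second, $b_j$ sends to $s_j$ its values of the polynomials numbered $j,\dots,j+d-1$.

For each of the two symbols, every $t$-coalition now holds values of the $t$th polynomial at $t$ distinct points. It can therefore make its sum equal to $K_t$. This takes two of the next $d$ channel uses, while the links carry the next batch. The supervisor knows all the sources, so it can compute all the inputs. Hence $\kappa^*\ge2/d=12/m$.

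*The directed cut-set bound.* Give the links independent uniform inputs. For each $t$, choose an independent uniform symbol $L_t$, and split it into uniformly random summands independently within each $t$-coalition. Let the supervisor's copy be correct.

Fix a chain and apply (15) to each independent component. The source side $D_\pi(W;M)$ counts the indices $t$ for which $A(c_t)$ omits $z$ and contains fewer than $t$ holders. The channel side $D_\pi(X;Y)$ is the total number of

- indices $t$ for which $A(c_t)$ omits $z$ and contains no $t$-coalition;
- indices $i$ for which $A(r_i)$ omits $z$ and $a_i$;
- indices $j$ for which $A(s_j)$ omits $z$ and $b_j$.

Suppose that $t$ is counted on the source side but not on the channel side. Then $A(c_t)$ contains a coalition $P_{ij}\cup\{r_i,s_j\}$ with $i+j-1=t$, and its holders are exactly $P_{ij}$. Since $A(r_i)$ and $A(s_j)$ are contained in $A(c_t)$, both $i$ and $j$ are counted on the channel side.

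The sets $A(c_t)$ are nested. The pairs $(i,j)$ arising in this way are therefore distinct and totally ordered coordinatewise. Taken in increasing order, each pair contributes a new $i$ or a new $j$. Hence $D_\pi(W;M)\le D_\pi(X;Y)$, and $\kappa_{\rm dir}\ge1$. The cut into $c_1$ gives equality.

*The new bound.* Suppose that (4) holds for some input distribution and some signed cost function $\rho$ with $\rho(N)=H(Y|X)=0$. Below, the constants in $O(\epsilon)$ depend only on $d$.

The arcs $(C,\emptyset)$ give $\rho(C)\le H(Y_C|X_C)$. Because of the supervisor, the inputs of any $m-1$ nodes leave at most two possible values for $Y$. So for $u\in A$,
$$\rho_u(A)\ge\rho_u(N)\ge\rho(N)-\rho(N\setminus\{u\})\ge-\epsilon.\tag{16}$$
It follows that, for $u\in C\subseteq A$,
$$\rho_u(A)\le\rho_u(C)\le H(Y_C|X_C)+m\epsilon.\tag{17}$$
We have $H(Y_C|X_C)\le\epsilon$ when $C$ is a single holder, a pair $\{a_i,r_i\}$ or $\{b_j,s_j\}$, or a receiver $c_t$ together with $t$ holders.

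For $1\le i,j\le d$ and $t=i+j-1$, define
$$A_{ij}=P_{ij}\cup\{r_1,\dots,r_i\}\cup\{s_1,\dots,s_j\}\cup\{c_1,\dots,c_t\},\qquad B_{ij}=A_{ij}\setminus\{c_t\}.$$
Every member of $B_{ij}$ other than $r_i$ and $s_j$ lies in a set $C\subseteq B_{ij}$ of one of the kinds just listed. By (17), its share in $B_{ij}$ is at most $O(\epsilon)$.

Consider (4) on the arc $(A_{ij},B_{ij})$. The source entropy equals $1$, since $A_{ij}$ omits $z$ and has only $t-1$ holders. The channel entropy is at most $\epsilon$, since $A_{ij}$ contains a $t$-coalition. Using (16) for the other shares in $A_{ij}$, we obtain
$$\kappa\le\big[\rho_{r_i}(B_{ij})-\rho_{r_i}(A_{ij})\big]+\big[\rho_{s_j}(B_{ij})-\rho_{s_j}(A_{ij})\big]+O(\epsilon).\tag{18}$$

For fixed $i$, we have $B_{i1}\subset A_{i1}\subset B_{i2}\subset\dots\subset A_{id}$. Since shares are nonincreasing, the sum over $j$ of the first bracket is at most $\rho_{r_i}(B_{i1})-\rho_{r_i}(A_{id})$. By (16), and by (17) with $C=\{r_i\}$, this is at most $1+O(\epsilon)$. In the same way, for fixed $j$ the sum over $i$ of the second bracket is at most $1+O(\epsilon)$.

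Summing (18) over $i$ and $j$ gives $d^2\kappa\le2d+O(\epsilon)$. For a sufficiently large field, therefore,
$$\kappa_{\rm str}\le2/d+\eta=12/m+\eta.\qquad∎$$
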